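# Nonnegative Solutions of the Riemann–Liouville Logistic Equation in Dimension at Most Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the nonnegative solutions of the logistic diffusion equation with a Riemann–Liouville derivative of order $0<\alpha<1$, under Neumann conditions on a smooth bounded domain or a box of dimension at most three. No initial condition is imposed beyond integrability. For $\alpha\le1/2$ the only solution is zero. For $\alpha>1/2$ the solutions correspond one to one to classes of possibly infinite measures that vanish on sets of zero $H^{2-1/\alpha}$-capacity. Every solution is an increasing limit of square integrable mild solutions, at a polynomial rate that does not depend on the solution. Its total mass is comparable to a capacity of its initial measure. The boundary of the domain can carry initial data exactly when $\alpha>2/3$. As an application, we determine the limiting effect of a short nonnegative release through a zonal, boundary or pointwise actuator.

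## 1 Introduction

A basic question about an evolution system is which data it can start from. For a Riemann–Liouville system, the datum is the limit of a fractional integral of the state, while the state itself typically behaves like $t^{\alpha-1}$. A superlinear reaction acts on this singularity and may destroy the datum.

Tajani, El Alaoui and Torres [21] study boundary regional controllability for Riemann–Liouville systems with quadratic growth in dimension $n\le3$. Their model example is the diffusive logistic equation. They take $\alpha>1/2$ to define mild solutions with data in $H^1$. Their main theorem requires $\alpha>2/3$, which keeps a factor $t^{3\alpha-2}$ bounded in the proof. This raises a question about the model itself: *what are all its nonnegative trajectories, and what do the orders $1/2$ and $2/3$ mean for them?*

For the heat equation with absorption, the first part of this question has a long history. Brezis and Friedman [5] found that a Dirac mass need not be an admissible datum. Baras and Pierre [2] characterized the admissible finite measures by a capacity, and Marcus and Véron [18] treated infinite data. When points have zero capacity, the main difficulty is to show that every solution is *$\sigma$-moderate* in the sense of Dynkin and Kuznetsov [9], that is, an increasing limit of solutions with finite data. Mselati [19] proved this for $\Delta y=y^2$, Marcus [17] for all powers, and Gkikas and Véron [12] for the heat equation.

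Among nonlocal equations, Chen and Véron [7] studied initial traces for fractional diffusion in space. Hisa and Kojima [15] considered measure data for a Caputo equation with a source term. For the fractional Riccati equation, which has no space variable, Friesen, Gerhold and Wiedermann [10] constructed the maximal solution when $\alpha>1/2$.

Our goal is a complete classification by initial data for the Riemann–Liouville logistic equation with $0<\alpha<1$ and $n\le3$. We know of no published result of this kind for a time-fractional diffusion equation. We prove $\sigma$-moderateness with a uniform polynomial rate, whereas the statements in [12, 17, 19] are qualitative. Both orders in [21] turn out to be thresholds of the equation: nonzero nonnegative solutions exist exactly when $\alpha>1/2$, and they can start from the boundary exactly when $\alpha>2/3$.

Several ideas come from earlier work. As in [9, 17], we regard a solution as the potential of a linear equation. The weight in Lemma 3.5 is suggested by Le Gall's equilibrium measure [16]. Step 4 of Lemma 3.6 adapts an argument for boundary Harnack inequalities [4]. The equivalence relation between measures is that of Dal Maso and Mosco [8].

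Section 2 sets up the problem and the linear tools. Section 3 contains the classification and its proof. Section 4 applies it to the actuators of [21], and Section 5 concludes.

## 2 Problem Setting and Preliminaries

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a smooth bounded connected open set or a box. Fix $T>0$, $0<\alpha<1$ and $a\ge0$, and put $Q=\Omega\times(0,T)$. Functions on $Q$ are extended by zero to other times. Integrals with no indicated domain or measure are over $Q$. The constants $c,C>0$ depend only on $\alpha,a,T,\Omega$ unless stated otherwise.

**Definition 2.1.** The Riemann–Liouville integral and derivative are
$$I^{1-\alpha}y(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-t')^{-\alpha}y(t')\,dt',\qquad D^\alpha y=\frac d{dt}I^{1-\alpha}y .$$

After rescaling the density, the uncontrolled logistic model is
$$D^\alpha y=\Delta y+ay-y^2\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\partial\Omega\times(0,T).\tag{1}$$
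Put $L=D^\alpha-\Delta$ and $j(h)=\alpha h^{-1-\alpha}/\Gamma(1-\alpha)$. The formal adjoint of $L$ is
$$L^*\Phi(t)=\int_0^\infty\big(\Phi(t)-\Phi(t+h)\big)j(h)\,dh-\Delta\Phi(t).$$
A *test function* is smooth on $\overline Q$, has zero normal derivative, and vanishes near $t=T$.

**Definition 2.2.** A *solution* of (1) is a nonnegative $y\in L^1(Q)$, square integrable on $\{t>\varepsilon\}$ for each $\varepsilon>0$, such that $\int y\,(L^*\Phi+(y-a)\Phi)=0$ for every test function that vanishes near $t=0$.

Integrability is what makes $D^\alpha y$ meaningful. Nothing else is assumed at $t=0$.

Let $B_r$ be the reflected Brownian motion on $\overline\Omega$ generated by $\Delta$, with transition density $p_r$. Let $S_r$ be an independent stable subordinator, with $\mathbb Ee^{-\lambda S_r}=e^{-r\lambda^\alpha}$ and density $\eta_r$. Its Lévy density is $j$. Started from $z=(x,t)$, the process $X_r=(B_r,t+S_r)$ has generator $-L^*$.

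**Lemma 2.3 (See [13, 20]).** For all $r,h>0$ and $x,x'\in\overline\Omega$,
$$c(1+r^{-n/2})e^{-C|x-x'|^2/r}\le p_r(x,x')\le C(1+r^{-n/2})e^{-c|x-x'|^2/r},$$
$$\eta_r(h)\le C\min(r^{-1/\alpha},rh^{-1-\alpha}).$$
Moreover, $\eta_r(h)\ge c_Mrh^{-1-\alpha}$ whenever $r\le Mh^\alpha$.

For $z=(x,t)$ and $z'=(x',t')$ set
$$g(z,z')=\int_0^\infty p_r(x,x')\eta_r(t'-t)\,dr,\qquad Gf(z')=\int g(z,z')\,df(z),$$
where $f$ is a finite measure on $\overline Q$. On the eigenspace of $-\Delta$ with eigenvalue $\lambda$, the operator $G$ is convolution with $t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$. We use three standard properties.

- The function $w=Gf$ is the only $w\in L^1(Q)$ with $\int wL^*\Phi=\int\Phi\,df$ for all test functions.
- On each $L^p(Q)$ we have $\|G^i\|\le T^{i\alpha}/\Gamma(1+i\alpha)$. Hence $w\le w_0+aGw$ implies $w\le\sum_{i\ge0}a^iG^iw_0$ for integrable $w,w_0$. We call this Gronwall's lemma.
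- If $f_k\to f$ weakly as measures, then $Gf_k\to Gf$ in $L^1(Q)$. Indeed, restricting $r$ to $[\delta,1/\delta]$ gives a continuous kernel and changes $G$ by an operator of small norm.

For a Borel potential $0\le V\le Ct^{-\alpha}$, define
$$G_V^*F(z)=\mathbb E_z\int_0^\infty e^{-\int_0^rV(X_{r'})dr'}F(X_r)\,dr,\qquad \psi_V=G_V^*1_Q,$$
and let $G_V$ be the adjoint. Then $G_0=G$ and $0\le\psi_V\le\psi_0=(T-t)^\alpha/\Gamma(1+\alpha)$. The Feynman–Kac formula gives $G^*_VF=G^*(F-VG_V^*F)$. For integrable $w,f$ vanishing near $t=0$, the equation $w=G(f-Vw)$ is equivalent to $w=G_Vf$.

Let $R_\delta$ be $e^{\delta\Delta}$ followed by convolution in time with a smooth probability density supported in $(\delta,2\delta)$. It commutes with $G$. Its adjoint $R_\delta^*$ maps integrable functions to test functions and does not increase the supremum norm.

We write $Lw\le F$ if $\int wL^*\Phi\le\int F\Phi$ for all nonnegative test functions.

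**Lemma 2.4 (Kato's inequality).** If $w,F\in L^1(Q)$ and $Lw\le F$, then $Lw_+\le F1_{\{w>0\}}$. The same holds with test functions vanishing near $t=0$, in which case $F$ need only be integrable away from $t=0$.

*Proof.* We have $LR_\delta w\le R_\delta F$ pointwise, for $t>2\delta$ in the second case. Let $\gamma$ be smooth, convex, Lipschitz and zero on $(-\infty,0]$. For smooth $u$ vanishing at negative times, $D^\alpha u=\int_0^\infty(u(t)-u(t-h))j(h)\,dh$. Convexity therefore gives $L\gamma(R_\delta w)\le\gamma'(R_\delta w)R_\delta F$. Let $\delta\to0$, and then let $\gamma$ tend to the positive part. ∎

**Lemma 2.5.** Let $f\ge0$ be a finite measure with $Gf\in L^2(Q)$. There is a unique nonnegative $y=Y[f]\in L^2(Q)$ with $y=G(f+ay-y^2)$. It is nondecreasing in $f$, and $\|Y[f]\|_2\le C\|Gf\|_2$. If $Gf_k\to Gf$ in $L^2$, then $Y[f_k]\to Y[f]$ in $L^2$.

*Proof.* Let $y,y'$ correspond to $f\le f'$. Then $w=y-y'$ satisfies $Lw\le(a-y-y')w$, so $w_+\le aGw_+$ by Lemma 2.4. Gronwall's lemma gives monotonicity and uniqueness. It also gives $y\le H:=\sum_{i\ge0} a^iG^{i+1}f$, and hence the norm bound.

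If $f$ is bounded, take a constant $\Lambda\ge2\|H\|_\infty$. The map $y\mapsto G_\Lambda(f+(\Lambda+a)y-y^2)$ preserves order and maps $\{0\le y\le H\}$ into itself. Monotone iteration gives $Y[f]$.

Now suppose that $Y[f_k]$ exists and $Gf_k\to Gf$ in $L^2$. By the equation and the compactness of $G$, the sequence $Y[f_k]$ is precompact in $L^1$. Its majorants $H_k$ converge in $L^2$, so it is precompact in $L^2$. Every limit solves the equation with datum $f$. This proves continuity, and the choice $f_k=R_{1/k}f$ proves existence. ∎

For a finite measure $\mu$ on $\overline\Omega$, put $\mathbb P\mu=G(\mu\otimes\delta_0)$. We say that $\mu\ge0$ has *finite energy* if $\mathbb P\mu\in L^2(Q)$. In that case $y_\mu=Y[\mu\otimes\delta_0]$ is a solution of (1), namely the mild solution with datum $\mu$.

If $y\in L^2(Q)$ satisfies $y=\mathbb P\mu+G(ay-y^2)$, even with $\mu$ signed, integration in time gives
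$$\int_\Omega e\,I^{1-\alpha}y(t)+\int_0^t\!\!\int_\Omega y^2e=\int e\,d\mu+\int_0^t\!\!\int_\Omega y(\Delta e+ae)\tag{2}$$
for almost every $t$ and every smooth $e$ with $\partial_\nu e=0$. For $y$ bounded away from $t=0$, this holds for every $t$.

For $\alpha>1/2$ put
$$s=2-\frac1\alpha\in(0,1).$$
The space $H^s=H^s(\Omega)$ is the domain of $(1-\Delta)^{s/2}$. By scaling,
$$\|t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)\|^2_{L^2(0,T)}\asymp(1+\lambda)^{-s},\qquad\text{so}\qquad\|\mathbb P\mu\|_2\asymp\|\mu\|_{(H^s)'}.\tag{3}$$
A set is *polar* if its Bessel capacity $C_{s,2}$ is zero. Functions in $H^s$ are identified with their quasi-continuous representatives on $\overline\Omega$.

**Lemma 2.6 (See [1] and [11, Section 2.2]).** A measure $\mu$ of finite energy vanishes on polar sets, and $H^s$ maps continuously into $L^1(\mu)$. Every finite nonnegative measure vanishing on polar sets is an increasing limit of measures of finite energy. A Lipschitz submanifold of codimension $d$ is polar if and only if $2s\le d$.

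**Definition 2.7.** Let $\mathcal M$ be the set of countable sums of finite nonnegative measures on $\overline\Omega$ that vanish on polar sets. For $\mu,\mu'\in\mathcal M$, write $\mu\preceq\mu'$ if
$$\int\phi^2d\mu\le\int\phi^2d\mu'\qquad\text{for all }\phi\in H^s.$$
The two measures are *equivalent* if also $\mu'\preceq\mu$.

By Lemma 2.6, $\mathcal M$ consists of the increasing limits of measures of finite energy. Its elements need not be $\sigma$-finite. Equivalent finite measures are equal.

## 3 The Initial Trace Problem

We keep the assumptions of Section 2, in particular $n\le3$ and $0<\alpha<1$.

**Theorem 3.1.** If $\alpha\le1/2$, the only nonnegative solution of (1) is zero. If $1/2<\alpha<1$, the following statements hold.

1. Let $\mu\in\mathcal M$, and let $\mu_k\uparrow\mu$ have finite energy. Then $y_\mu:=\lim_k y_{\mu_k}$ is a solution and does not depend on the sequence. Moreover, $y_\mu\le y_{\mu'}$ if and only if $\mu\preceq\mu'$.

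2. Every nonnegative solution $y$ equals $y_\mu$ for some $\mu\in\mathcal M$. More precisely, there are measures $\mu_1\le\mu_2\le\cdots$ of finite energy with $y_{\mu_k}\le y$ and
$$\|\mu_k\|_{(H^s)'}\le Ck,\qquad\|y-y_{\mu_k}\|_{L^1(Q)}\le Ck^{-\theta}.$$
The constants $C$ and $\theta>0$ do not depend on $y$.

3. Uniformly in $\mu\in\mathcal M$,
$$\int_Qy_\mu\asymp\inf_{\phi\in H^s}\Big(\|1-\phi\|_{H^s}^2+\int\phi^2d\mu\Big).$$

Thus the nonnegative solutions correspond one to one to the equivalence classes in $\mathcal M$.

**Corollary 3.2.** Let $1/2<\alpha<1$.

1. Let $\mu\ge0$ be a finite measure on $\overline\Omega$. A nonnegative solution with $I^{1-\alpha}y(t)\to\mu$ weakly on $\overline\Omega$ exists if and only if $\mu$ vanishes on polar sets. It is then unique.

2. Let $0\le y_0\in L^1(\Omega)$, and require only that $I^{1-\alpha}y(t)\to y_0$ in $\mathcal D'(\Omega)$. There is exactly one nonnegative solution if $\alpha\le2/3$, and there are infinitely many if $\alpha>2/3$.

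To prove the theorem, we cut a solution at time $\varepsilon$, so that its past becomes a source term. We then discard part of that source. Lemma 3.5 bounds the energy of the part we keep, and Lemma 3.6 shows that the discarded part has little effect. Both rest on a universal bound.

Throughout, $\chi$ is a smooth nondecreasing function equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$.

**Lemma 3.3.** There is $\kappa=\kappa(\alpha,a,T)$ such that every solution satisfies $y\le\kappa t^{-\alpha}$.

*Proof.* Let $U=\kappa t^{-\alpha}$. Since $|D^\alpha U|\le C\kappa t^{-2\alpha}$, for large $\kappa$ we have $U\ge a$ and $LU+U^2\ge aU$. By Lemma 2.4, the function $w=(y-U)_+$ satisfies $Lw+Uw+w^2\le0$ for $t>0$.

Test this inequality with $\Phi=\chi(t/\tau)\vartheta(t)$, where $\vartheta$ is nonincreasing, equals $1$ on $[0,\tau]$ and vanishes near $T$. We have $-L^*\Phi\le C_0\tau^{-\alpha}1_{\{t<\tau\}}$ with $C_0=C_0(\alpha)$. Put $M(\tau)=\int_0^\tau\!\int_\Omega w$ and let $\vartheta\uparrow1$. Then
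$$\int_\tau^T\!\!\int_\Omega(\kappa t^{-\alpha}w+w^2)\le C_0\tau^{-\alpha}M(\tau).$$
For $\tau\le T/2$, the two terms on the left give
$$M(2\tau)\le(1+2C_0/\kappa)M(\tau),\qquad (M(2\tau)-M(\tau))^2\le C\tau^{1-\alpha}M(\tau).$$
The second inequality implies $\sqrt{M(2\tau)}-\sqrt{M(\tau)}\le C\tau^{(1-\alpha)/2}$. Since $M(0^+)=0$, summation gives $M(\tau)\le C\tau^{1-\alpha}$. The first inequality now yields
$$M(T)\le C(1+2C_0/\kappa)^i\,2^{-i(1-\alpha)}\quad\text{for all }i.$$
For large $\kappa$ this forces $M(T)=0$. ∎

In particular, all solutions satisfy $\int y\le C$, and increasing limits of solutions are solutions.

For a solution $y$ and $0<\varepsilon<T$, put
$$y^\varepsilon=y1_{\{t>\varepsilon\}},\qquad f^\varepsilon(x,t)=1_{\{t>\varepsilon\}}\int_0^\varepsilon j(t-t')y(x,t')\,dt'.$$
By Lemma 3.3, $f^\varepsilon\le C_\varepsilon(t-\varepsilon)^{-\alpha}$, so $Gf^\varepsilon$ is bounded. Also, $f^\varepsilon\to0$ uniformly on $\{t\ge\delta\}$ for every $\delta>0$.

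Each eigenfunction coefficient of $I^{1-\alpha}y^\varepsilon$ is continuous and vanishes on $[0,\varepsilon]$. On $(\varepsilon,T)$, its derivative is the corresponding coefficient of $\Delta y+ay-y^2+f^\varepsilon$. Hence
$$y^\varepsilon=Y[f^\varepsilon]=G_y(f^\varepsilon+ay^\varepsilon).\tag{4}$$

Let $\mathcal H=G^*L^2(Q)$, with norm $\|L^*\Phi\|_2$, where $L^*G^*F=F$. For $\Phi\in\mathcal H$, the test functions $R_\delta^*\Phi$ converge to $\Phi$ in $\mathcal H$. Test functions satisfy the product rule $L^*(\Phi\Psi)=\Phi L^*\Psi+\Psi L^*\Phi-\mathcal E(\Phi,\Psi)$, where
$$\mathcal E(\Phi,\Psi)=2\nabla\Phi\cdot\nabla\Psi+\int_0^\infty\big(\Phi(t+h)-\Phi(t)\big)\big(\Psi(t+h)-\Psi(t)\big)j(h)\,dh .$$

**Lemma 3.4.** For all $\Phi\in\mathcal H$,
$$\int t^{-\alpha}\big(\Phi^2+\mathcal E(\Phi,\Phi)\big)\le C\|L^*\Phi\|_2^2.$$

*Proof.* Let $F=(L^*\Phi+\Phi)1_Q$, so that $\|F\|_2\le C\|L^*\Phi\|_2$. Expand in Neumann eigenfunctions. For an eigenvalue $\lambda$, the coefficient of $\Phi$ is the restriction to $t>0$ of the function $u$ on $\mathbb R$ defined by
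$$\big((-i\xi)^\alpha+1+\lambda\big)\hat u=\hat F_\lambda .$$
This symbol has modulus at least $c(|\xi|^\alpha+1+\lambda)$.

Since $\alpha<1$, Hardy's inequality $\int_{\mathbb R}|t|^{-\alpha}u^2\le C\int_{\mathbb R}|\xi|^\alpha|\hat u|^2$ holds [14]. Apply it to $u$ and to $u(\cdot+h)-u$, and use $\int_0^\infty|e^{ih\xi}-1|^2j(h)\,dh=C|\xi|^\alpha$. The contribution of this eigenfunction is at most
$$C\int_{\mathbb R}\big((1+\lambda)|\xi|^\alpha+|\xi|^{2\alpha}\big)|\hat u|^2d\xi\le C\|F_\lambda\|_2^2 .$$
Summing over the eigenfunctions proves the lemma. ∎

Testing (4) with a product gives
$$\int\Phi\Psi f^\varepsilon=\int y^\varepsilon\big[\Phi L^*\Psi+\Psi L^*\Phi-\mathcal E(\Phi,\Psi)+(y-a)\Phi\Psi\big].\tag{5}$$
The right side is continuous on $\mathcal H\times\mathcal H$ because $y^\varepsilon$ is bounded. The case $\Phi=\Psi$ then shows that convergence of test functions in $\mathcal H$ implies convergence in $L^2(f^\varepsilon dz)$. So (5) holds for all $\Phi,\Psi\in\mathcal H$.

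**Lemma 3.5.** Let $y$ be a solution, $m=\int y$ and $\psi=\psi_y$. For every $\varepsilon$,
$$c\int y^\varepsilon\le\int\psi f^\varepsilon\le m,\qquad\int\psi^2f^\varepsilon+\int(y^\varepsilon\psi)^2\le Cm,\qquad\|G(\psi f^\varepsilon)\|_2\le C\sqrt m .$$

*Proof.* We have $\int\psi f^\varepsilon=\int G_yf^\varepsilon$, so the first assertion follows from (4) and Gronwall's lemma.

For the others we may replace $\psi$ by $\psi_{y^\varepsilon}$, which has the same values for $t>\varepsilon$. Then $\psi\in\mathcal H$ and $L^*\psi=1-y^\varepsilon\psi$. Identity (5) becomes
$$\int\Phi\psi f^\varepsilon=\int y^\varepsilon\big[(1-a\psi)\Phi+\psi L^*\Phi-\mathcal E(\Phi,\psi)\big].\tag{6}$$
Taking $\Phi=\psi$, we obtain
$$\int\psi^2f^\varepsilon+\int(y^\varepsilon\psi)^2+\int y^\varepsilon\mathcal E(\psi,\psi)=\int y^\varepsilon(2\psi-a\psi^2)\le Cm .$$
Now apply the Cauchy–Schwarz inequality to each term of (6). By Lemmas 3.3 and 3.4,
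$$\Big|\int\Phi\psi f^\varepsilon\Big|\le C\sqrt m\,\Big(\int y\Phi^2+\|L^*\Phi\|_2^2+\int y\,\mathcal E(\Phi,\Phi)\Big)^{1/2}\le C\sqrt m\,\|L^*\Phi\|_2 .$$
By duality, this is the last assertion. ∎

**Lemma 3.6.** There is $\theta\in(0,1)$ with the following property. Let $0\le V,v\le\kappa t^{-\alpha}$, and suppose that $v=G_vf$ for some nonnegative $f\in L^1(Q)$. Then
$$\psi_{V+v}(z)\le C\,\psi_V(z)\,\psi_v(z)^\theta\qquad\text{for }z=(x,t),\ 0<t\le8^{-3}T .$$

*Proof.* Fix $z$. Put $\tau_i=8^{-i}T$ and $r_i=\tau_i^\alpha$, and choose $i_0\ge1$ with $\tau_{i_0+3}<t\le\tau_{i_0+2}$. For $i\ge1$ let
$$\Omega_i=\{x'\in\overline\Omega:|x'-x|^2\le r_i\},\qquad Q_i=\Omega_i\times(0,\tau_i],\qquad W_i=\Omega_i\times[3\tau_i,4\tau_i].$$
The sets $W_i$ are disjoint, and $|W_i|=|Q_i|\asymp r_i^{n/2}\tau_i$.

In Steps 1–4, $U$ is any potential with $0\le U\le2\kappa t^{-\alpha}$. We write
$$\psi=\psi_U,\qquad e_r=e^{-\int_0^rU(X_{r'})dr'},\qquad \ell_i=\inf_{W_i}\psi,\qquad A_i=\sup_{Q_i}\psi .$$
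For any point $z'$, any $z''\in W_i$ and any $r>0$, the Markov property gives
$$\psi(z')\le r+\mathbb E_{z'}\psi(X_r),\qquad\psi(z'')\ge e^{-2\kappa r/r_i}\,\mathbb E_{z''}\big[(r1_Q+\psi)(X_r)\big].\tag{7}$$

*Step 1: a weak Harnack inequality.* For every Borel set $E\subset W_i$,
$$G_U^*1_E\ge c\,\frac{|E|}{|Q_i|}\,G_U^*1_{Q_i}\quad\text{at every point with positive time}.\tag{8}$$
Indeed, start the process from $\Omega_i\times(\tau_i,2\tau_i)$. For $r\in[r_i,2r_i]$ we have $e_r\ge e^{-4\kappa}$, and by Lemma 2.3 the density of $X_r$ on $W_i$ is at least $c/|Q_i|$. So $G_U^*1_E\ge cr_i|E|/|Q_i|$ on $\Omega_i\times(\tau_i,2\tau_i)$.

While the process is in $Q_i$, it jumps into this set at a rate of at least $\tau_ij(2\tau_i)=c/r_i$. It makes at most one such jump. The compensation formula [3] and the strong Markov property give (8).

*Step 2: comparison between scales.* For $z''\in W_i$, Lemma 2.3 shows that $X_{r_i}$ lies in $Q$ with probability at least $c$. For $1\le l<i$, it lies in $W_l$ with probability at least $cr_i/r_l$. By (7),
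$$\frac{\ell_i}{r_i}\ge c\Big(1+\sum_{1\le l<i}\frac{\ell_l}{r_l}\Big).\tag{9}$$

*Step 3: the bound $A_i\le C\ell_i$.* Let
$$N=\sup_{z'}\frac{\psi(z')}{\max(|x'-x|^2,\,t'^{\alpha},\,r_i)}<\infty .$$
Then $A_i\le r_iN$ and $N\le C+8\max_{1\le l\le i}A_l/r_l$. Fix $1\le l\le i$, $z'\in Q_l$, $z''\in W_l$ and $M\ge1$. Use the first inequality of (7) with $r=Mr_l$, and split the expectation according to the time coordinate of $X_r$.

At times greater than $5\tau_l$, Lemma 2.3 bounds the density of $X_{Mr_l}$ started from $z'$ by $C_M$ times that of $X_{M'r_l}$ started from $z''$. Here $M'$ is a sufficiently large fixed multiple of $M$. By the second inequality of (7), this part contributes at most $C_M\psi(z'')$.

The remaining event is independent of $B$ and has probability at most $e^5\,\mathbb Ee^{-S_r/\tau_l}=e^{5-M}$. On it, $\psi(X_r)\le N(5r_l+|B_r-x|^2)$. Since $\mathbb E_{z'}|B_r-x|^2\le CMr_l$, we obtain
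$$A_l\le Mr_l+C_M\ell_l+CMe^{-M}Nr_l .$$
Together with (9), this gives $N\le C_M\ell_i/r_i+CMe^{-M}N$. A large fixed $M$ proves the claim.

*Step 4: an upper bound at $z$.* For $1\le i\le i_0$ we claim that
$$\psi(z)\le C\,\frac{\ell_i}{r_i}\,G_U^*1_{Q_i}(z).\tag{10}$$
Let $\sigma$ be the first $r$ with $|B_r-x|^2\ge r_{i+1}$ or $t+S_r\ge\tau_{i+1}$. Put $Z=\mathbb E_z\int_0^\sigma e_r\,dr$. Then
$$Z\le G_U^*1_{Q_i}(z),\qquad\psi(z)=Z+\mathbb E_z[e_\sigma\psi(X_\sigma)].$$

Choose a smooth $q\ge1$, independent of $x$, such that $q(x')|x'-x|^2$ has nonnegative outer normal derivative. For a box, take $q=1$. For a smooth domain, $(x'-x)\cdot\nu(x')\ge-C|x'-x|^2$, so it suffices that $\partial_\nu q\ge2Cq$. The function
$$\Xi(x',t')=q(x')|x'-x|^2/r_{i+1}+\chi(t'/\tau_{i+1}),\qquad t'>0,$$
satisfies $\Xi\ge0$, $\Xi(z)=0$, $\Xi(X_\sigma)\ge1$ and $-L^*\Xi\le C/r_i$. Itô's formula for $e_r\Xi(X_r)$ gives $\mathbb E_ze_\sigma\le CZ/r_i$. Hence the event $X_\sigma\in Q_i$ contributes at most $CZA_i/r_i$ to $\psi(z)$.

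On the complementary event, the process jumps at time $\sigma$ into $\Omega_{i+1}\times(\tau_{l+1},\tau_l]$ for some $0\le l<i$, or beyond $T$, where $\psi=0$. The rate of jumps into the $l$-th set is at most $C/r_l$. There $\psi\le A_l$ if $l\ge1$, and $\psi\le C$ if $l=0$. Altogether,
$$\psi(z)\le CZ\Big(1+\sum_{1\le l\le i}A_l/r_l\Big).$$
Step 3 and (9) now give (10).

*Step 5: conclusion.* Put $b_i=\operatorname{ess\,inf}_{W_i}v$ and $\Theta=\sum_{i=1}^{i_0}r_ib_i$. By (8) with $E=W_i$, and by (10),
$$G_U^*(v\psi_U)(z)\ge\sum_{i=1}^{i_0}b_i\ell_i\,G^*_U1_{W_i}(z)\ge c\,\Theta\,\psi_U(z).$$
For $U=V+\lambda v$ with $0\le\lambda\le1$, the left side equals $-\partial_\lambda\psi_U(z)$. Therefore
$$\psi_{V+v}(z)\le e^{-c\Theta}\psi_V(z).\tag{11}$$

It remains to bound $\psi_v(z)$ from below. Integrating (8), with $U=v$, against $f$ gives $\int_Ev\ge c|E||Q_i|^{-1}\int_{Q_i}v$ for all $E\subset W_i$. Thus $\int_{Q_i}v\le C|Q_i|b_i$.

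Let $d=\max(|x'-x|^2,(t'-t)^\alpha)$ for $t'>t$. Splitting the integral that defines $g$ at $r=d$ and using Lemma 2.3, we find
$$g(z,z')\le Cd^{\,1-n/2-1/\alpha}.\tag{12}$$
Convergence at $r=0$ uses $\int_0^1r^{1-n/2}dr<\infty$, that is, $n\le3$.

For $1\le i\le i_0$, (12) gives $g(z,\cdot)\le Cr_i/|Q_i|$ on $Q_i\setminus Q_{i+1}$. This set contributes at most $Cr_ib_i$ to $G^*v(z)$. The complement of $Q_1$ contributes at most $C\int v\le C$. The set $Q_{i_0+1}$ contributes at most $C$, because $v\le\kappa t^{-\alpha}$ along the path and the mean time spent there is at most $Cr_{i_0+1}\le Ct^\alpha$.

Hence $G^*v(z)\le C(1+\Theta)$. Jensen's inequality now gives
$$\psi_v(z)\ge\psi_0(z)\exp\big(-G^*(v\psi_0)(z)/\psi_0(z)\big)\ge c\,e^{-C\Theta}.$$
Together with (11), this proves the lemma. ∎

**Proof of Theorem 3.1.**

*(i) Approximation.* Let $0<\alpha<1$, let $y$ be a solution, and let $k\ge1$. Put
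$$f_k^\varepsilon=\min(k\psi_y,1)f^\varepsilon,\qquad v=v_k^\varepsilon=Y[f^\varepsilon_k].$$
By Lemmas 2.5 and 3.5, $v\le y^\varepsilon$, the function $v$ is nondecreasing in $k$, and
$$\|f_k^\varepsilon\|_1+\|Gf_k^\varepsilon\|_2+\|v\|_2\le Ck.\tag{13}$$
Since $v=G_v(f_k^\varepsilon+av)$, Lemma 3.6 applies to $v$, and $\int\psi_vf_k^\varepsilon\le\int v\le C$. On $E=\{k\psi_y<1\}$ we have $f_k^\varepsilon=k\psi_yf^\varepsilon$. Therefore
$$\int_E\psi_v\psi_yf^\varepsilon\le C/k .$$

The difference $w=y^\varepsilon-v$ satisfies $w=G_{y+v}(f^\varepsilon-f_k^\varepsilon+aw)$, and $f^\varepsilon-f_k^\varepsilon$ vanishes outside $E$. Gronwall's lemma, Lemma 3.6 and Hölder's inequality give
$$\begin{aligned}\int w&\le C\int_E\psi_{y+v}f^\varepsilon\le C\int_E\psi_v^\theta\psi_yf^\varepsilon+o(1)\\&\le C\Big(\int_E\psi_v\psi_yf^\varepsilon\Big)^{\theta}\Big(\int\psi_yf^\varepsilon\Big)^{1-\theta}+o(1)\le Ck^{-\theta}+o(1).\end{aligned}$$
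The term $o(1)$ comes from $\{t>8^{-3}T\}$ and tends to zero with $\varepsilon$.

By (13), the measures $f_k^\varepsilon+av-v^2$ have bounded variation for each $k$. Choose a sequence $\varepsilon\to0$ along which, for every $k$, they converge weakly and $v_k^\varepsilon\to v_k$ in $L^1$ and almost everywhere. Away from $t=0$ the convergence is dominated. Hence
$$v_k=\mathbb P\mu_k+G(av_k-v_k^2)$$
for some finite signed measure $\mu_k$ on $\overline\Omega$.

Since $0\le v_k\le v_{k+1}$, letting $t\to0$ in (2) shows that $0\le\mu_k\le\mu_{k+1}$. By Fatou's lemma,
$$\mathbb P\mu_k\le v_k+G(v_k^2)\le v_k+\liminf_{\varepsilon\to0} G(f_k^\varepsilon+av_k^\varepsilon),$$
so $\|\mathbb P\mu_k\|_2\le Ck$ by (13). Thus $v_k=y_{\mu_k}\le y$ and $\|y-v_k\|_1\le Ck^{-\theta}$.

If $\alpha\le1/2$, the function $\int_\Omega\mathbb P\mu_k\,dx=\mu_k(\overline\Omega)t^{\alpha-1}/\Gamma(\alpha)$ is square integrable only when $\mu_k=0$. So $y=0$. If $\alpha>1/2$, assertion 2 follows from (3) and assertion 1. From now on, $\alpha>1/2$.

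*(ii) Recovery of the datum.* By (3), the map $\Phi\mapsto\Phi(0)$ extends continuously from test functions to a map $\mathcal H\to H^s$. Fix a smooth $\vartheta(t)$ equal to $1$ near $0$ and to $0$ near $T$, and put
$$\mathcal L\phi=\vartheta(t)e^{t^\alpha\Delta}\phi .$$
Since $\alpha>1/2$, the function $e^{-|t|^\alpha}$ belongs to $H^1(\mathbb R)$. For each positive eigenvalue $\lambda$, scaling gives
$$\|e^{-\lambda|t|^\alpha}\|^2_{H^\alpha(\mathbb R)}+\lambda^2\|e^{-\lambda|t|^\alpha}\|^2_{L^2(\mathbb R)}\le C\lambda^s.$$
So $\mathcal L$ maps $H^s$ continuously into $\mathcal H$, and $(\mathcal L\phi)(0)=\phi$. It maps bounded functions to bounded functions.

Let $\mu_k\uparrow\mu$ have finite energy, and let $y=\lim y_{\mu_k}$, which is a solution. Fix a bounded $\Phi\in\mathcal H$. For $0\le v\le\kappa t^{-\alpha}$ put
$$J(v)=\int v\big[v\Phi^2+2\Phi L^*\Phi-\mathcal E(\Phi,\Phi)-a\Phi^2\big].$$
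By Lemma 3.4, this is well defined in $(-\infty,+\infty]$. If $v_k\uparrow v$, then $J(v_k)\to J(v)$. Indeed, dominated convergence applies when $v\Phi\in L^2$, and otherwise both sides tend to $+\infty$.

Test the equation of $y_{\mu_k}$ with $(R_\delta^*\Phi)^2$ and let $\delta\to0$. Bounded convergence and Lemmas 2.6 and 3.4 give $J(y_{\mu_k})=\int\Phi(0)^2d\mu_k$. By (5), $J(y^\varepsilon)=\int\Phi^2f^\varepsilon$. Both $y_{\mu_k}$ and $y^\varepsilon$ increase to $y$, so
$$\int\Phi(0)^2d\mu=\lim_{\varepsilon\to0}\int\Phi^2f^\varepsilon .\tag{14}$$

Let $y'$ be obtained in the same way from $\mu_l'\uparrow\mu'$, and suppose that $y\le y'$. The source $f^\varepsilon$ is nondecreasing in the solution. So (14) with $\Phi=\mathcal L\phi$ gives $\int\phi^2d\mu\le\int\phi^2d\mu'$ for bounded $\phi\in H^s$. By truncation, $\mu\preceq\mu'$.

*(iii) Comparison.* Conversely, suppose that $\mu\preceq\mu'$. For $0\le\phi\in H^s$, apply this relation to $(\sqrt\phi-\delta)_+\in H^s$ and let $\delta\to0$. We get $\int\phi\,d\mu\le\int\phi\,d\mu'$.

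Fix $v=y_{\mu_k}$ and a Borel function $0\le\zeta\le1$ on $Q$. Put $\Psi=G^*_{v+y'}\zeta$. Since $0\le\Psi\le\psi_{y'}$, Lemma 3.5 gives $y'\Psi\in L^2$. Hence $\Psi\in\mathcal H$, with $L^*\Psi=\zeta-(v+y')\Psi$ and $\Psi(0)\ge0$. Testing with $R_\delta^*\Psi$ and letting $\delta\to0$, we obtain
$$\int\Psi(0)\,d\mu_k=\int v\,(\zeta-y'\Psi-a\Psi),\qquad\int\Psi(0)\,d\mu_l'\le\int y_{\mu_l'}(\zeta-v\Psi-a\Psi).$$
The inequality uses $y_{\mu'_l}\le y'$. Let $l\to\infty$ and compare the two relations. The integrable term $vy'\Psi$ cancels, and
$$\int(v-y')\zeta\le a\int(v-y')\Psi\le a\int\zeta\,G(v-y')_+ .$$
Since $\zeta$ is arbitrary, $(v-y')_+\le aG(v-y')_+$. Hence $v\le y'$, and so $y\le y'$. The case $\mu=\mu'$ shows that $y_\mu$ does not depend on the approximating sequence. This proves assertion 1.

*(iv) Total mass.* Let $y=y_\mu$, $m=\int y$ and $\psi=\psi_y$. We have $\psi_0-\psi=G^*(y\psi)$. By Lemma 3.5 and (14),
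$$\|\psi_0(0)-\psi(0)\|_{H^s}^2+\int\psi(0)^2d\mu\le Cm .$$
Since $\psi_0(0)$ is a positive constant, the infimum in assertion 3 is at most $Cm$.

For the reverse inequality we may assume, by truncation, that $0\le\phi\le1$. Near $t=0$ we have $\mathcal L(1-\phi)+\mathcal L\phi=1$. Lemma 3.5 therefore gives
$$c\int y^\varepsilon\le\int\psi f^\varepsilon\le C\sqrt m\,\|1-\phi\|_{H^s}+C\sqrt m\,\Big(\int(\mathcal L\phi)^2f^\varepsilon\Big)^{1/2}+o(1).$$
Let $\varepsilon\to0$ and use (14). This proves assertion 3. ∎

**Proof of Corollary 3.2.** For $\mu\in\mathcal M$ and smooth $e\ge0$ with $\partial_\nu e=0$, we claim that
$$\lim_{t\to0}\int_\Omega e\,I^{1-\alpha}y_\mu(t)=\int e\,d\mu .\tag{15}$$
If the right side is finite, write (2) for $y_{\mu_k}$, let $k\to\infty$, and then let $t\to0$. If it is infinite, use $y_\mu\ge y_{\mu_k}$. Since every solution is some $y_\mu$, assertion 1 follows.

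By (15), the solutions in assertion 2 are the functions $y_\mu$ with $\mu|_\Omega=y_0\,dx$. If $\alpha\le2/3$, then $2s\le1$ and $\partial\Omega$ is polar, so $\mu=y_0\,dx$. If $\alpha>2/3$, the trace theorem shows that surface measure $\sigma_\varGamma$ on any nonempty relatively open $\varGamma\subset\partial\Omega$ has finite energy. By (15), the measures $y_0\,dx+\lambda\sigma_\varGamma$, $\lambda\ge0$, give distinct solutions. ∎

The solutions with $\lambda>0$ do not attain $y_0$ in norm, so they do not conflict with uniqueness of mild solutions. The proof also relies on memory at two points: Lemma 3.4 uses a Hardy inequality that fails at $\alpha=1$, and Lemma 3.6 uses the jumps of $S$.

## 4 Short Releases Through an Actuator

We now add a control term $u(t)\beta$ to (1) and start from zero. The actuator $\beta$ is a finite nonnegative measure on $\overline\Omega$. For $\alpha>1/2$, let $\beta_d$ be the largest measure below $\beta$ that vanishes on polar sets. For $\alpha\le1/2$, put $\beta_d=0$. The next result is an analogue of the reduced measures of [5, 6].

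**Proposition 4.1.** Fix $M>0$. Let each $u_k\ge0$ be bounded and supported in $[0,1/k]$, with $\int_0^Tu_k\,dt=M$. Then the states $Y[\beta\otimes u_k]$ converge in $L^1(Q)$ to $y_{M\beta_d}$.

*Proof.* Since $n\le3$, we have $(1-\Delta)^{-1}\beta\in L^2(\Omega)$. Thus
$$G(\beta\otimes u_k)\le\|u_k\|_\infty\int_0^T\mathbb P\beta\,dt\in L^2,$$
and $y_k=Y[\beta\otimes u_k]$ is defined. Gronwall's lemma bounds $y_k$ in $L^1$. Integrating the equation then bounds $y_k^2$ in $L^1$.

We also have $y_k\le\sum_i a^iG^{i+1}(\beta\otimes u_k)$. The operator in this bound has kernel $\int_0^\infty e^{ar}p_r\,\eta_r(h)\,dr$, with $h=t'-t$. By Lemma 2.3, this kernel is at most $Ch^{-1-\alpha}+Ch^{\alpha-1}E_{\alpha,\alpha}(ah^\alpha)$. So $y_k$ is uniformly bounded on $\{t\ge\delta\}$ for large $k$.

Consequently $(y_k)$ is precompact in $L^1$, and every limit $y$ is a solution. It satisfies $y=\mathbb P\mu+G(ay-y^2)$ with $\mu\le M\beta$, because the only loss in the limit is concentration of $y_k^2$ at $t=0$. If $\alpha\le1/2$, then $y=0$. Otherwise (2) and Corollary 3.2 give $0\le\mu\le M\beta_d$, and so $y\le y_{M\beta_d}$.

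Conversely, let $\beta'\le\beta$ have finite energy. Then $G(\beta'\otimes u_k)=u_k*\mathbb P\beta'\to M\mathbb P\beta'$ in $L^2$. Lemma 2.5 gives $y\ge y_{M\beta'}$. Let $\beta'\uparrow\beta_d$. ∎

With Lemma 2.6 and the trace theorem, this gives the following table for $0<\alpha<1$.

| Actuator | The limit is nonzero |
|---|---|
| Zonal, on a set of positive measure | exactly when $\alpha>1/2$ |
| Surface measure on an open part of $\partial\Omega$ | exactly when $\alpha>2/3$ |
| Pointwise, $n=1$ | exactly when $\alpha>2/3$ |
| Pointwise, $n=2,3$ | never |

### 4.1 Example 1: Zonal Actuator

Take $\Omega=(0,\pi)^2$, $\alpha=3/4$ and the zone $D=[0.5,1]\times[0.7,1]$, as in the first example of [21]. Here $s=2/3$. A short release through $D$ produces, in the limit, the mild solution with datum $M1_D$. A release through $\varGamma=\{0\}\times[0,0.5]$ is also retained in full, whereas for $\alpha\le2/3$ it is lost entirely.

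Large releases saturate. Suppose that $\mu\in\mathcal M$ is supported in a disc of radius $\delta\le1$. In Theorem 3.1(3), take $1-\phi$ to be a cutoff function of that disc. This gives
$$\int_Qy_\mu\le C\delta^{2-2s}=C\delta^{2/3},$$
whatever the mass of $\mu$.

### 4.2 Example 2: Pointwise Actuator

On the same square take $\alpha=4/5$ and $\beta=\delta_{(0,0.5)}$, as in the second example of [21]. Here $s=3/4$, and points are polar. No nonnegative solution has this Dirac mass as its datum. A release of fixed size has an effect that tends to zero with its duration. Without the quadratic term, the limit would be at least $M\mathbb P\beta\neq0$.

## 5 Conclusion

For $0<\alpha<1$ and $n\le3$, we determined all nonnegative solutions of the Riemann–Liouville logistic equation with Neumann conditions. Only zero remains when $\alpha\le1/2$. For larger orders, the initial data are governed by the space $H^{2-1/\alpha}$. Its exponent becomes positive beyond $\alpha=1/2$, and it acquires boundary traces beyond $\alpha=2/3$. This explains both thresholds.

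We have not determined the optimal exponent $\theta$. Sign-changing solutions are not covered, nor are dimensions $n\ge4$, where the kernel bound (12) fails.
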